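# On unbounded domains, adaptivity multiplies the corruption rate by the number of outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc and Valiant showed that an algorithm which withstands an oblivious statistical adversary can be made to withstand the adaptive one, using a sample that grows with the domain $X$. Robust statistics seldom cares about constant factors in the corruption rate, so one may hope to give up such a factor and remove the dependence on $X$. We show that no constant factor is enough, and we find the factor that is.

We construct a task with constant-length answers that takes $O(1)$ samples when an oblivious adversary replaces 99% of the distribution, and $\Omega(\log|X|)$ samples when an adaptive adversary replaces 1% of the sample. For algorithms with $k$ possible outputs and small rates, we then determine exactly how much success probability a domain-free reduction from oblivious rate $\tau$ to adaptive rate $\eta$ must lose. The loss vanishes if and only if $\tau\ge k\eta$. If the adversary sees only past points, the threshold drops to $2\eta$ for every $k\ge 2$. Even above these thresholds, a domain-free black-box reduction needs exponentially many calls to the original algorithm.

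## 1 Introduction

Strong contamination, also called nasty noise, is a standard model of corrupted data [BEK02, DK23]. Its *oblivious* version moves the data distribution by a bounded total variation distance before any point is drawn. Its *adaptive* version reads a clean sample and then replaces a bounded fraction of it.

Blanc and Valiant [BV25], answering a question of [BLMT22], proved that the two versions are equivalent. If an $n$-sample algorithm over a domain $X$ is robust to the oblivious adversary, then running it on a random subsample of $\mathrm{poly}(n,\log|X|)$ points is robust to the adaptive one. The guarantee deteriorates as the domain grows and is empty when the domain is infinite.

Their theorem keeps the corruption rate unchanged, which is more than most applications need. We ask what can be gained by relaxing this.

> *How much more corruption must an algorithm tolerate obliviously for it to be made adaptively robust, with no dependence on the domain?*

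**Theorem 1** (Informal, see Theorems 2 and 3). *For algorithms with $k$ possible outputs, a domain-free reduction to adaptive rate $\eta$ exists exactly when the oblivious rate is at least $k\eta$. If a small constant loss in success probability is allowed, the required rate is $\Theta(\eta\log k)$.*

Our results have three consequences.

1. The domain size in [BV25] cannot be traded for any constant factor in the rate, whatever method replaces subsampling. Each bit of output costs a further $\Theta(\eta)$ of oblivious tolerance.
2. This cost comes from the adversary's view of future points. Against an adversary that sees only the past, a factor of two suffices for every $k$.
3. When the rates do permit a domain-free reduction, that reduction cannot be both black-box and efficient.

## 2 Our Results

### 2.1 Comparing adversaries at different rates

Domains are finite unless stated otherwise, and algorithms may be randomized. Consider algorithms $A:X^n\to Y$ and $A':X^m\to Y$, a set $T\subseteq Y$, and a distribution $\mathcal D$ on $X$. Define
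$$\mathrm{Ob}_\tau(A,T,\mathcal D)=\sup_{d_{\rm TV}(\mathcal D',\mathcal D)\le\tau}\ \Pr_{S\sim(\mathcal D')^n}[A(S)\in T],$$
$$\mathrm{Ad}_\eta(A',T,\mathcal D)=\mathop{\mathbb E}_{S\sim\mathcal D^m}\Big[\max_{S'}\Pr[A'(S')\in T]\Big],$$
where $S'$ ranges over samples that differ from $S$ in at most $\eta m$ positions.

**Definition 1** (Emulation). $A'$ *emulates $A$ with loss $\varepsilon$* if, for all $T$ and $\mathcal D$,
$$\mathrm{Ad}_\eta(A',T,\mathcal D)\le \mathrm{Ob}_\tau(A,T,\mathcal D)+\varepsilon .$$

If $T$ is the set of wrong answers for $\mathcal D$, this says that $A'$ solves any task that $A$ solves, with failure probability larger by at most $\varepsilon$. At $\tau=\eta$ it is the harder half of the equivalence in [BV25].

**Definition 2** (Domain-free loss). $\mathrm{Loss}_k(\tau,\eta)$ is the infimum of all $\varepsilon$ with the following property. For every $n$ there is an $m\ge n$ such that, for every $X$, every $A:X^n\to[k]$ is emulated with loss $\varepsilon$ by some $A':X^m\to[k]$.

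### 2.2 Our main result: The exact cost of removing the domain size

The answer is a quantity that involves neither samples nor adversaries.

**Definition 3** (Helly gap). A *system* is a finite list of constraints $q(T_i)\le v_i$ on an unknown distribution $q$ over $[k]$, where $T_i\subseteq[k]$ and $v_i\in[0,1]$. It is *$r$-wise feasible* if any $r$ or fewer of its constraints have a common solution. The *Helly gap* $\Gamma(k,r)$ is the least $\gamma\ge0$ such that every $r$-wise feasible system admits a $q$ with $q(T_i)\le v_i+\gamma$ for all $i$.

**Theorem 2** (Main result). *Let $k\ge2$, $0<\eta\le\tau<1/2$, and $r=\lfloor\tau/\eta\rfloor$. If $\eta\le1/k$, then*
$$\mathrm{Loss}_k(\tau,\eta)=\Gamma(k,r).$$
*Without the assumption $\eta\le 1/k$, we have $\Gamma(k,2r+1)\le\mathrm{Loss}_k(\tau,\eta)\le\Gamma(k,r)$.*

*Loss $\Gamma(k,r)+\varepsilon$ is achievable with $m=O(n^4/\varepsilon^4)$. Beating either lower bound by a constant requires $m=\Omega(\log|X|)$, already for a constant $n$.*

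**Theorem 3** (The size of the gap). *$\Gamma(k,r)=0$ for $r\ge k$, and $\Gamma(k,r)\ge1/k$ for $r<k$. There is an absolute constant $c>0$ such that, for $1\le r\le ck$,*
$$\Gamma(k,r)=\Theta\left(\min\left\{1,\sqrt{\frac{\ln(k/r)}{r}}\right\}\right).$$

Since $2r+1\le3r$, the same asymptotic formula holds for $\mathrm{Loss}_k(\tau,\eta)$ after adjusting $c$, whether or not $\eta\le 1/k$.

Our construction also works at oblivious rates above $1/2$, and it gives an explicit task.

**Theorem 4** (No pair of rates suffices). *For any constants $\tau,\eta,\varepsilon\in(0,1)$, there are constants $n,k$ such that the following holds. For every $m$ there is a task with $k$ possible answers, on a domain of size $2^{O(m)}$, for which:*

1. *Some algorithm succeeds with probability at least $1-\varepsilon$ from $n$ samples under oblivious contamination of rate $\tau$.*
2. *Every algorithm using at most $m$ samples succeeds with probability at most $\varepsilon$ on some instance under adaptive contamination of rate $\eta$.*

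*On a countable domain, one task has these properties for all $m$ at once.*

For constant $n$ and $\varepsilon$, the reduction of [BV25] uses $O(\log^2|X|)$ samples. Its dependence on the domain is therefore within a square of optimal, even when $\tau=0.99$ and $\eta=0.01$.

### 2.3 Online adversaries and efficient reductions

An *online* adversary of rate $\eta$ produces $x_1,\dots,x_m$ so that the law of each $x_t$, given the earlier points, is within total variation distance $\eta$ of $\mathcal D$. This includes malicious noise [Val85] and is an instance of the sequential model of [BHLP14]. Define $\mathrm{Loss}^{\rm on}_k$ as in Definition 2, with $\mathrm{Ad}_\eta$ replaced by the supremum of $\Pr[A'\in T]$ over online adversaries.

**Theorem 5** (For online adversaries the factor is two). *Let $k\ge2$ and $0<\eta\le1/4$.*

1. *If $\tau\ge2\eta$, then $\mathrm{Loss}^{\rm on}_k(\tau,\eta)=0$. Loss $\varepsilon$ is achievable with $m=k\cdot\mathrm{poly}(n/\varepsilon)$.*
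2. *If $\tau<2\eta$, then $\mathrm{Loss}^{\rm on}_k(\tau,\eta)\ge1/2$.*

Subsampling calls $A$ once, whereas our reductions are inefficient. For black-box reductions this is unavoidable.

**Theorem 6** (Exponentially many calls are necessary). *For any constants $\tau,\eta\in(0,1)$ there is a constant $C$ such that the following holds whenever $n$ is large, $m\ge n$, and $\log|X|\ge Cm\log m$. Suppose that an $m$-sample oracle algorithm $B^A$ emulates every $A:X^n\to\{0,1\}$ with loss $1/4$, against either adaptive or online adversaries. Then $B$ makes $2^{\Omega(n)}$ calls to $A$.*

The reduction of Theorem 2 can be run with $2^n\cdot\mathrm{poly}(n,k,1/\varepsilon)$ calls (Remark 6.1), so this bound is tight up to the constant in the exponent.

### 2.4 Relation to recent work

**Dependence on the domain.** Both [BLMT22] and [BV25] prove that *subsampling* needs a sample size that grows with $\log|X|$. These bounds do not construct a task that is hard for all algorithms.

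The closest earlier result is due to Lechner, Bie, and Kamath [LBK25]. They show that a class of distributions from [BBKL23] is learnable under oblivious additive contamination but not under adaptive additive contamination. That class is already unlearnable when an oblivious adversary may remove mass, so it does not separate the two versions of strong contamination. We borrow from these works the idea of sample points that name part of the distribution, and that an adaptive adversary can forge after seeing the data.

**Other comparisons.** Canonne et al. [CHLLN23] prove a polynomial gap between the two adversaries for Gaussian mean testing. Vallinayagam, Pensia, and Jog [VPJ26] show that, for testing between two fixed distributions, the sample complexities are comparable after a small change in the rate. Blanc, Huang, Malkin, and Servedio [BHMS26] obtain arbitrarily large gaps between the tolerable rates of malicious and nasty noise. Their gaps are computational and assume one-way functions. Ours are information-theoretic and compare adversaries that make the same type of corruption.

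**Techniques.** Intersecting two candidate sets of clean points is a standard argument in robust statistics (see, e.g., [SCV18]), and our upper bound intersects $r$ of them. By duality, $\Gamma$ measures the cost of playing a sparse strategy in a zero-sum game, a topic begun in [Alt94, LY94]. The upper estimate in Theorem 3 is the known discrepancy bound for sparse approximation [Spe85, RR22]. The lower estimate follows the random-matrix approach of [KY15]. We prove both in the form we need.

## 3 Technical overview

### 3.1 Why a factor of two looks sufficient

Consider an adversary that can only overwrite points with one fixed symbol. Its cost function has degree two in the sense of [BV25], so their theorem handles it with no dependence on $X$. It is therefore safe to run $A$ on a subsample after blanking any $\tau$ fraction of the data, provided that the blanked part includes every corrupted point.

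We do not know which points are corrupted. Each guess is a set of $\eta m$ positions, and each guess constrains what we may output. At $\tau=2\eta$ we can blank two guesses together, so any two guesses agree on some output distribution. With two possible outputs, output distributions lie on a line, and pairwise agreement gives global agreement.

With more outputs, this step fails. At $\tau=r\eta$ we learn only that the constraints are $r$-wise feasible, which gives the following.

**Lemma 3.1** (Reconciling all guesses). *If $r\eta\le\tau$, then every $A:X^n\to[k]$ is emulated with loss $\Gamma(k,r)+\varepsilon$ by an algorithm using $O(n^4/\varepsilon^4)$ samples.*

This argument uses only the robustness of $A$ to blanking, although $A$ also withstands arbitrary insertions. One might expect that extra robustness to help. Our lower bound shows that it does not.

### 3.2 Our approach: Realizing every system

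We build $h$ hypotheses such that the adaptive adversary can confuse all of them, while the oblivious adversary can confuse only $r$ at a time. Assigning one constraint to each hypothesis then turns any $r$-wise feasible system into a lower bound.

Each data point is a random vector with $h$ labels. Under hypothesis $i$, the $i$th label is noise and the others are linear functions of the vector. Some points also carry *hints*, which spell out some of these linear functions. A hint for label $j$ that agrees with the data rules out hypothesis $j$.

An oblivious adversary cannot forge a hint for the noisy label, since no fixed function predicts fresh noise. To keep a false hypothesis alive it has to erase the hints against it, and its budget covers only a few hypotheses. An adaptive adversary sees the noise and fits a linear function to it. Its forged hints make all $h$ labels look alike.

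In the next lemma, $\mathcal J$ governs which hints a point carries.

**Lemma 3.2** (Hiding one hypothesis among many). *Let $r\ge1$, and let $\mathcal J$ be a distribution on subsets $J\subseteq[h]$ such that*
$$\Pr[i\in J]=\alpha\ \text{ for all } i,\qquad \Pr[J\cap R\neq\emptyset]>\tau\ \text{ for all } R\subseteq[h]\text{ with }|R|=r+1 .$$
*Fix $0<\kappa<1-\tau$, $\varepsilon\in(0,1)$, and any $n$ that is large enough in terms of these parameters. For every $m_0$, there are disjoint families $\mathcal H_1,\dots,\mathcal H_h$ of distributions on a domain $X$ of size $2^{O(m_0)}$ with the following properties.*

1. *An $n$-sample algorithm outputs a list $L\subseteq[h]$ with $|L|\le r/\kappa$. For every $\mathcal D\in\mathcal H_i$, under oblivious contamination of rate $\tau$, the following holds with probability at least $1-\varepsilon$: we have $i\in L$, and if $\kappa>1/2$ then also $|L|\le r$.*
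2. *For every $m\le m_0$ and $A':X^m\to Y$, there is a distribution $q$ on $Y$ such that, for every $i$ and $T\subseteq Y$, some $\mathcal D\in\mathcal H_i$ satisfies*
$$\mathrm{Ad}_\eta(A',T,\mathcal D)\ge q(T)-\varepsilon-\Pr[\mathrm{Bin}(m,\alpha)>\eta m].$$

### 3.3 Why online adversaries are weaker

Against an online adversary, we can overwrite points with *earlier points* as well as with blanks. Earlier points may be corrupted, but they are fixed before the present clean points are drawn, so they act as oblivious insertions. We show that, in most windows of time, any subset of the clean points can be replaced by earlier points with little effect on $A$. Any large set with this property is safe to use, so there is no need to reconcile different guesses.

## 4 Preliminaries

**Subsampling and blanking.** Let $\Phi(S)$ consist of $n$ entries of $S$ drawn uniformly without replacement. When $A$ is clear from context, write
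$$p_T(S)=\Pr[A(\Phi(S))\in T].$$
Fix a point $x_0\in X$. For a set $I$ of positions, $S^I$ is $S$ with every entry outside $I$ overwritten by $x_0$.

**Fact 4.1** ([BV25]). *There is an absolute constant $C$ such that the following holds for every $A:X^n\to Y$, nonempty $Z\subseteq X$, and $w\ge Cn^4\ln^2(|Z|+1)/\varepsilon^4$. For all $\tau>0$, $T$, and $\mathcal D$,*
$$\mathop{\mathbb E}_{S\sim\mathcal D^w}\Big[\max_{S'}p_T(S')\Big]\le\mathrm{Ob}_\tau(A,T,\mathcal D)+\varepsilon,$$
*where $S'$ is obtained by overwriting at most $\tau w$ entries of $S$ with elements of $Z$.*

This is their randomized simulation lemma, applied to the cost function that charges $1/\tau$ for a move into $Z$ and forbids all other moves. Its degree is at most $|Z|+1$. The lemma bounds a total variation distance, so it covers randomized $A$.

**Genuine points.** Suppose $d_{\rm TV}(\mathcal D,\mathcal D')\le\tau$. Independently for each draw $x\sim\mathcal D'$, mark it *genuine* with probability $\min\{1,\mathcal D(x)/\mathcal D'(x)\}$. Then, for every $E\subseteq X$,
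$$\mathcal D(E)-\tau\le\Pr[x\in E\text{ and }x\text{ is genuine}]\le\mathcal D(E).\tag{1}$$

**Standard tools.** We use the minimax theorem, the Hoeffding and Azuma inequalities, and the following three facts.

**Fact 4.2** (Helly). *If a finite family of convex subsets of the simplex of distributions on $[k]$ has empty intersection, then so does a subfamily with at most $k$ members.*

**Fact 4.3** ([Spe85]). *For any $u_1,\dots,u_N\in[-1,1]^K$, there are signs $\sigma_i$ with $\|\sum_i\sigma_iu_i\|_\infty=O(\sqrt{N\ln(2+K/N)})$.*

**Fact 4.4** ([HW87, BEHW89]). *Suppose a family of sets has VC dimension $d\ge1$, and each member has probability at least $\mu\le 1/2$ under a fixed distribution. Then some set of $O((d/\mu)\ln(1/\mu))$ points meets every member.*

## 5 Hiding one hypothesis among many: Proof of Lemma 3.2

Let $\mathbb F$ be a finite field with $2n^2/\varepsilon\le|\mathbb F|\le4n^2/\varepsilon$, let $N=2m_0$, and set
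$$X=\mathbb F^N\times\mathbb F^h\times(\mathbb F^N\cup\{\bot\})^h .$$
Then $\log|X|=O(hm_0\log(2n/\varepsilon))$. A point $(\xi,y,z)$ has vector $\xi$ and labels $y_1,\dots,y_h$. It *carries the hint $z_j$ for $j$* if $z_j\ne\bot$. It *confirms* a hint $g$ for $j$ if $\langle\xi,g\rangle=y_j$.

The family $\mathcal H_i$ has one distribution for each choice of vectors $(g_j)_{j\ne i}$ in $\mathbb F^N$. A point is drawn as follows.

1. Draw $\xi$ and $y_i$ uniformly and $J\sim\mathcal J$, all independently.
2. Set $y_j=\langle\xi,g_j\rangle$ for $j\ne i$.
3. If $i\notin J$, attach the hints $g_j$ for $j\in J$. If $i\in J$, attach the hints $g_j$ for all $j\neq i$.

The families are disjoint, since $y_i$ is the only label that $\xi$ does not determine.

### 5.1 The oblivious adversary leaves a short list

Given $x_1,\dots,x_n$, let $L_a$ be the set of $j$ such that $x_a$ confirms none of the sample's hints for $j$. Discard every $L_a$ with more than $r$ elements. Output the set $L$ of indices that belong to at least $\kappa n$ of the remaining lists. By counting, $|L|\le r/\kappa$.

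Let $\mathcal D\in\mathcal H_i$, and consider three events.

- (a) At least $\kappa n$ points are genuine.
- (b) For every $R'\subseteq[h]\setminus\{i\}$ of size $r$, some genuine point carries a hint for a member of $R'$.
- (c) No genuine point confirms any of the sample's hints for $i$.

Each point is genuine with probability at least $1-\tau>\kappa$. A draw from $\mathcal D$ carries a hint for a member of $R'$ exactly when $J$ meets $R'\cup\{i\}$, which has probability more than $\tau$. By (1), each point is therefore a witness for $R'$ with probability at least a positive constant depending only on $\mathcal J$ and $\tau$. For large $n$, events (a) and (b) thus hold together with probability at least $1-\varepsilon/2$.

A point carrying a hint for $i$ is never genuine, so (c) can fail only through a pair of positions $a\ne b$. Condition on $x_b$. Under $\mathcal D$, the label $y_i$ is uniform and independent of $\xi$. By (1), the probability that $x_a$ is genuine and confirms the hint of $x_b$ for $i$ is at most $1/|\mathbb F|$. So (c) fails with probability at most $n^2/|\mathbb F|\le\varepsilon/2$.

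Assume all three events hold. Let $R^*$ be the set of indices for which no genuine point carries a hint. It contains $i$, and $|R^*|\le r$ by (b). Genuine points confirm all hints carried by genuine points. Together with (c), this gives
$$i\in L_a\subseteq R^*\qquad\text{whenever }x_a\text{ is genuine}.$$
By (a), $i\in L$. If $\kappa>1/2$, then fewer than $\kappa n$ points are not genuine. Every member of $L$ then lies in the list of a genuine point, so $L\subseteq R^*$. This proves part 1.

### 5.2 The adaptive adversary makes all hypotheses alike

We first define a sample $S'$ without reference to $i$. Draw $g_1,\dots,g_h$ uniformly. For each $t\in[m]$, draw a uniform $\xi_t$ and $J_t\sim\mathcal J$. The $t$th point has vector $\xi_t$, labels $\langle\xi_t,g_j\rangle$ for all $j\in[h]$, and hints $g_j$ for $j\in J_t$. Let $q$ be the law of $A'(S')$.

Now fix $i$, and obtain $S$ from $S'$ by two changes.

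- At each position with $i\in J_t$, replace the hints by $(g_j)_{j\ne i}$.
- If $\xi_1,\dots,\xi_m$ are linearly dependent, redraw all the $i$th labels uniformly.

When the $\xi_t$ are linearly independent, the values $\langle\xi_t,g_i\rangle$ are independent and uniform. Nothing else in $S$ depends on $g_i$. Hence, conditioned on $(g_j)_{j\ne i}$, we have $S\sim\mathcal D^m$ for the corresponding $\mathcal D\in\mathcal H_i$.

The $\xi_t$ are linearly dependent with probability at most $|\mathbb F|^{m-N}\le\varepsilon$. Otherwise, $S$ and $S'$ differ only at positions with $i\in J_t$, and the number of these has law $\mathrm{Bin}(m,\alpha)$. So $S'$ is a legal corruption of $S$ except with probability at most $\varepsilon+\Pr[\mathrm{Bin}(m,\alpha)>\eta m]$. It follows that
$$\mathop{\mathbb E}_{\mathcal D}\big[\mathrm{Ad}_\eta(A',T,\mathcal D)\big]\ge q(T)-\varepsilon-\Pr[\mathrm{Bin}(m,\alpha)>\eta m].$$
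Some $\mathcal D\in\mathcal H_i$ does at least as well as this average, which proves part 2. ∎

## 6 Reconciling all guesses: Proof of Lemma 3.1

Take $m=O(n^4/\varepsilon^4)$ large enough for Fact 4.1 with $Z=\{x_0\}$. On input $S'$, form a system with one constraint for each $T\subseteq[k]$ and each $J\subseteq[m]$ with $|J|\ge(1-\eta)m$:
$$q(T)\le v(T,J):=\max\big\{p_T((S')^I):\ I\subseteq J,\ |I|\ge(1-\tau)m\big\}.$$

This system is $r$-wise feasible. Indeed, given $r$ constraints, the intersection $I$ of their sets $J$ misses at most $r\eta m\le\tau m$ positions, and the law of $A(\Phi((S')^I))$ satisfies all of them. The algorithm $A'$ chooses a $q$ that violates no constraint by more than $\Gamma(k,r)$, and outputs a draw from $q$.

Let $S$ be the clean sample and $J^*$ the set of positions where $S$ and $S'$ agree. For $I\subseteq J^*$ we have $(S')^I=S^I$. Thus every legal corruption $S'$ satisfies
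$$\Pr[A'(S')\in T]\le v(T,J^*)+\Gamma(k,r)\le\max_{|I|\ge(1-\tau)m}p_T(S^I)+\Gamma(k,r).$$
The right side does not depend on $S'$. By Fact 4.1, its expectation is at most $\mathrm{Ob}_\tau(A,T,\mathcal D)+\varepsilon+\Gamma(k,r)$. ∎

**Remark 6.1** (Number of calls). Draw $O((m+k+\ln(1/\varepsilon))/\varepsilon^2)$ independent $n$-tuples of distinct positions, and call $A$ on all $2^n$ blankings of each. This gives an empirical law of $A(\Phi((S')^I))$ for every $I$. By Hoeffding's inequality, with probability $1-\varepsilon$ these laws are $\varepsilon$-accurate for all $2^{m+k}$ pairs $(I,T)$. The system built from them is still $r$-wise feasible, and the loss grows by at most $2\varepsilon$.

## 7 Putting the pieces together: Proofs of Theorems 2 and 4

*Proof of Theorem 2.* The upper bound is Lemma 3.1. For the lower bound, let $r'=r$ if $\eta\le1/k$, and let $r'=2r+1$ otherwise. We may assume $\Gamma(k,r')>0$.

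Fix $0\le\gamma<\Gamma(k,r')$. There is an $r'$-wise feasible system $(T_i,v_i)_{i\in[h]}$ in which every $q$ violates some constraint by more than $\gamma$. By Fact 4.2, we may pass to a subsystem with $h\le k$.

Since $(r+1)\eta>\tau$, we can choose $\alpha<\eta$ with $(r+1)\alpha>\tau$. Define $\mathcal J$ as follows.

- If $\eta\le1/k$, let $J$ equal each singleton with probability $\alpha$, and be empty otherwise. It meets a set of size $r'+1$ with probability $(r+1)\alpha>\tau$.
- Otherwise, let $J$ contain each index independently with probability $\alpha$. It meets a set of size $r'+1$ with probability $1-(1-\alpha)^{2r+2}>1-e^{-2\tau}\ge\tau$, where the last step uses $\tau<1/2$.

Apply Lemma 3.2 with $r'$ and some $\kappa\in(1/2,1-\tau)$. Take $n$ large enough that $e^{-2(\eta-\alpha)^2n}\le\varepsilon$.

The algorithm $A$ computes the list $L$. If $|L|\le r'$, it outputs a draw from a common solution of the constraints in $L$, and otherwise it outputs anything. By part 1,
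$$\mathrm{Ob}_\tau(A,T_i,\mathcal D)\le v_i+\varepsilon\qquad\text{for all }\mathcal D\in\mathcal H_i .$$

Consider any $A'$ with $n\le m\le m_0$, and let $q$ be given by part 2. There is an $i$ with $q(T_i)>v_i+\gamma$. By Hoeffding's inequality the binomial tail in part 2 is at most $\varepsilon$, so some $\mathcal D\in\mathcal H_i$ has
$$\mathrm{Ad}_\eta(A',T_i,\mathcal D)>v_i+\gamma-2\varepsilon .$$
The loss of $A'$ therefore exceeds $\gamma-3\varepsilon$. Here $n$ does not depend on $m_0$, and $\log|X|=O(m_0)$. Letting $\gamma\to\Gamma(k,r')$ and $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 4.* Let $J$ contain each index independently with probability $\alpha=\varepsilon\eta/3$. Choose $r\ge1$ with $(1-\alpha)^{r+1}<1-\tau$, and set $\kappa=(1-\tau)/2$ and $h=\lceil3r/(\kappa\varepsilon)\rceil$. Apply Lemma 3.2 with error $\varepsilon/3$ and $m_0=m$.

The task is to output a list of at most $r/\kappa$ indices that contains $i$, given samples from some $\mathcal D\in\mathcal H_i$. Part 1 solves it under oblivious contamination.

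For any $A'$, some index $i$ belongs to a list drawn from $q$ with probability at most $r/(\kappa h)\le\varepsilon/3$. By Markov's inequality, the binomial tail in part 2 is at most $\alpha/\eta=\varepsilon/3$ at every sample size. Taking $T$ to be the set of lists that omit $i$ shows that $A'$ fails with probability at least $1-\varepsilon$.

For the countable version, take the disjoint union of these domains and tasks over all $m_0$. Declare that a point never confirms a hint from another component. Section 5.1 applies unchanged. ∎

## 8 Estimating the Helly gap: Proof of Theorem 3

Fact 4.2 gives $\Gamma(k,r)=0$ for $r\ge k$. For $r<k$, the constraints $q(\{y\})\le0$ for $y\in[k]$ are $r$-wise feasible, and every $q$ violates one of them by at least $1/k$.

### 8.1 The upper estimate

Clearly $\Gamma\le1$. Take an $r$-wise feasible system. By the minimax theorem, it suffices to bound
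$$\min_y\sum_ip_i\big(\mathbf 1_{T_i}(y)-v_i\big)\tag{2}$$
for every distribution $p$ on the constraints. Let $u_i=(\mathbf 1_{T_i},v_i,1)\in[0,1]^{k+2}$. For large $s$, the vector $\sum_ip_iu_i$ is arbitrarily close to the average of a multiset of $r2^s$ of the $u_i$.

We halve this multiset $s$ times. When it has size $N$, Fact 4.3 gives signs of discrepancy at most $\Delta_N=O(\sqrt{N\ln(2+k/N)})$. The last coordinate shows that the two sign classes differ in size by at most $\Delta_N$. Flip at most $\Delta_N/2$ signs to equalize them, and keep one class. Each coordinate of the average moves by at most $2\Delta_N/N$.

Summed over $N=2r,4r,\dots$, the total movement is $\Delta=O(\sqrt{\ln(2+k/r)/r})$. The $r$ surviving constraints have a common solution, so for some $y$ their average of $\mathbf 1_{T_i}(y)-v_i$ is at most $0$. Letting $s\to\infty$ shows that (2) is at most $2\Delta$.

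### 8.2 The lower estimate

We use a standard block argument for sums of random signs (cf. [MS90]).

**Claim 8.1.** *Let $p$ be a probability vector with $N$ coordinates, and let $t\in[N]$. For uniform signs $\sigma$,*
$$\Pr\Big[\langle p,\sigma\rangle\ge\sqrt{t/(8N)}\Big]\ge e^{-3t}.$$

*Proof.* Split the coordinates into $t$ blocks of size at most $2N/t$. The sum $W=\langle p_B,\sigma_B\rangle$ over a block $B$ is symmetric and has $\mathbb EW^4\le3(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>e^{-3}$,
$$W\ge\tfrac12\|p_B\|_2\ge\|p_B\|_1\sqrt{t/(8N)}.$$
The blocks are independent, and their masses $\|p_B\|_1$ sum to $1$. ∎

Fix $t\in[r]$, and set $h=65r$ and $\gamma=\sqrt{t/(8r)}$. For a probability vector $p$ on $[h]$ supported within a set $R$ of size $r$, let
$$E_p=\Big\{\sigma\in\{\pm1\}^h:\ \langle p,\sigma\rangle\le-\gamma\ \text{ and }\ \sum_i\sigma_i\ge0\Big\}.$$

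By Claim 8.1 and symmetry, $\langle p,\sigma\rangle\le-\gamma$ with probability at least $e^{-3t}$. By Hoeffding's inequality, $\sum_{i\in R}\sigma_i<-\sqrt{8tr}$ with probability at most $e^{-4t}$. Independently, the other $64r$ signs sum to at least $\sqrt{8tr}$ with probability at least $e^{-3t}$, by Claim 8.1 with uniform weights. Therefore
$$\Pr[E_p]\ge(e^{-3t}-e^{-4t})e^{-3t}\ge e^{-7t}.$$

The sets $E_p$ are halfspaces intersected with one fixed set, so their VC dimension is at most $h+1$. By Fact 4.4, some collection of at most $C_0re^{8t}$ sign vectors meets all of them, where $C_0$ is an absolute constant. We discard the vectors with negative sum, as they lie in no $E_p$.

Choose $t=\min\{r,\lfloor\frac18\ln(k/(C_0r))\rfloor\}$. For small $c$, we have $t\ge1$ and $t=\Theta(\min\{r,\ln(k/r)\})$. Make the vectors the columns of an $h\times k$ matrix $M$, repeating columns if necessary. Set
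$$T_i=\{y:M_{iy}=1\},\qquad v_i=(1-\gamma)/2,$$
so that $q(T_i)=(1+(Mq)_i)/2$.

For every $R$ of size $r$ and every $p$ supported within $R$, some column has inner product at most $-\gamma$ with $p$. By the minimax theorem, some $q$ has $(Mq)_i\le-\gamma$ for all $i\in R$. The system is thus $r$-wise feasible. On the other hand, every column has nonnegative sum, so every $q$ has $(Mq)_i\ge0$ for some $i$. Hence $\Gamma(k,r)\ge\gamma/2$. ∎

## 9 A factor of two suffices against online adversaries

We prove part 1 of Theorem 5. Part 2 is proved in Appendix A.

Set $\theta=\varepsilon/(2n)$ and $R=\lceil4/(\theta\varepsilon)\rceil$. Divide $m=Rw$ positions into $R$ consecutive windows of length $w$, where $w=k\cdot\mathrm{poly}(n/\varepsilon)$ is sufficiently large.

**Definition 4** (Replaceable sets). Let $S\in X^w$ and $Z\subseteq X$. A set $J\subseteq[w]$ is *replaceable for $(S,Z)$* if the following holds for all $K\subseteq J$ and $T\subseteq[k]$. The entries of $S^J$ at the positions in $K$ can be overwritten by elements of $Z$ to give a sample $S''$ with
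$$p_T(S'')\ge p_T(S^J)-\varepsilon .$$

This property depends on $S$ only through $S^J$, and it is preserved when $Z$ grows.

**Lemma 9.1** (Most windows are replaceable). *Draw $S_1,\dots,S_R\sim\mathcal D^w$ independently. With probability at least $1-\varepsilon$, the following holds for all $J_1,\dots,J_R\subseteq[w]$. Let*
$$Z_a=\{x_0\}\cup\{S_{b,i}:b<a,\ i\in J_b\}.$$
*Then $J_a$ is replaceable for $(S_a,Z_a)$ for all but at most $4/\theta$ values of $a$.*

### 9.1 Proof of Theorem 5, part 1, assuming Lemma 9.1

Let $\eta'=\eta+\varepsilon/n$. The algorithm $A'$ chooses a uniform window $a$. Let $S'_a$ be the received contents of that window, and let $Z$ consist of $x_0$ and all points received before it. The algorithm looks for a set $J$ with $|J|\ge(1-\eta')w$ that is replaceable for $(S'_a,Z)$. If there is one, it outputs $A(\Phi((S'_a)^J))$. Otherwise it outputs anything.

Couple each received point with a clean draw from $\mathcal D$, using an optimal coupling conditioned on the past. Each clean draw is then independent of the past, and differs from the received point with conditional probability at most $\eta$. Let $S_b$ be the clean version of window $b$, and let $J_b$ be the set of positions where it agrees with $S'_b$.

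By Azuma's inequality, $|J_a|\ge(1-\eta')w$ except with probability $e^{-2w\varepsilon^2/n^2}\le\varepsilon$. By Lemma 9.1 and the choice of $R$, the set $J_a$ is replaceable for $(S'_a,Z)$ except with probability $2\varepsilon$. When both events hold, the algorithm finds some $J$, possibly different from $J_a$.

Apply the replaceability of $J$ with $K=J\setminus J_a$. The resulting $S''$ agrees with the clean window on $J\cap J_a$. Its other entries, at most $2\eta'w$ of them, lie in $Z$. Therefore
$$\Pr[A'\in T]\le3\varepsilon+\varepsilon+\mathbb E\Big[\max_{S''}p_T(S'')\Big],$$
where the maximum is over all ways to overwrite at most $2\eta'w$ entries of $S_a$ with elements of $Z$.

Given $a$, the clean window is independent of $Z$, and $|Z|\le m+1$. By Fact 4.1, the expectation is at most $\mathrm{Ob}_{2\eta'}(A,T,\mathcal D)+\varepsilon$. A distribution within $2\eta'$ of $\mathcal D$ is within $2\varepsilon/n$ of one that is within $2\eta$ of $\mathcal D$, so $\mathrm{Ob}_{2\eta'}\le\mathrm{Ob}_{2\eta}+2\varepsilon$. The total loss is at most $7\varepsilon$, and rescaling $\varepsilon$ finishes the proof. ∎

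### 9.2 Proof of Lemma 9.1

We show that each window where replaceability fails visits a new region of $X$ with noticeable probability mass.

**Finding a new region.** Suppose $J_a$ is not replaceable, as witnessed by $K$ and $T$. Let $f(\cdot)=\Pr[A(\cdot)\in T]$, and let $\Sigma$ consist of $x_0$ and all $m$ sample points. Let $\mathcal G$ be the set of functions $X\to[0,1]$ obtained by fixing all but one argument of $f$ to elements of $\Sigma$.

We claim that for every distribution $\mathcal E$ on $Z_a$, some $g\in\mathcal G$ satisfies
$$\frac1w\sum_{i\in K}\big(g(S_{a,i})-\mathbb E_{\mathcal E}[g]\big)>\theta.\tag{3}$$
Suppose this fails for some $\mathcal E$. Let $\mu$ be the empirical distribution of $S_a^{J_a}$, and obtain $\mu'$ by moving the mass of the positions in $K$ to $\mathcal E$. Switching the arguments of $f$ from $\mu$ to $\mu'$ one at a time gives
$$\mathbb E_{\mu^n}[f]-\mathbb E_{(\mu')^n}[f]\le n\theta .$$
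Form $S''$ by overwriting the positions in $K$ with independent draws from $\mathcal E$. Among $n$ independent uniform positions, a repeat occurs with probability at most $n^2/(2w)$. So
$$\mathbb E[p_T(S'')]\ge p_T(S_a^{J_a})-n\theta-n^2/w\ge p_T(S_a^{J_a})-\varepsilon .$$
This contradicts the choice of $K$ and $T$, and proves (3).

By the minimax theorem, some $\bar g$ in the convex hull of $\mathcal G$ satisfies
$$\frac1w\sum_{i\in K}\Big(\bar g(S_{a,i})-\max_{Z_a}\bar g\Big)\ge\theta .$$
By Hoeffding's inequality and a union bound, some average $\tilde g$ of $t=\lceil8\theta^{-2}\ln(4m+4)\rceil$ members of $\mathcal G$ is within $\theta/4$ of $\bar g$ on all of $\Sigma$. Let $z$ maximize $\tilde g$ over $Z_a$, and define
$$B_a=\{x\in X:\tilde g(x)>\tilde g(z)\}.$$
This set is disjoint from $Z_a$. We have $\sum_{i\in K}(\tilde g(S_{a,i})-\tilde g(z))\ge\theta w/2$, and each term is at most $1$. So $S_{a,i}\in B_a$ for at least $\theta w/2$ positions $i\in J_a$.

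Set $B_a=\emptyset$ for the replaceable windows, and let $B'_a=B_a\setminus\bigcup_{b>a}B_b$. The sets $B'_a$ are pairwise disjoint. For $i\in J_a$ and $b>a$, the point $S_{a,i}$ lies in $Z_b$ and hence outside $B_b$. So if window $a$ is not replaceable, $B'_a$ still contains at least $\theta w/2$ of its entries.

**Each new region has noticeable mass.** We use a sample compression argument [LW86]. A nonempty $B_a$ is described by the set $T$, the free argument of each of the $t$ functions, and $t(n-1)+1\le tn$ pointers to sample positions or to $x_0$. Hence $(B_1,\dots,B_R)$ has at most $(2^{k+1}n^t(m+1)^{tn})^R$ descriptions.

Fix a description and a window $a$. Condition on the entries pointed to, which number at most $Rtn\le\theta w/8$. This determines $B'_a$, and the other entries remain independent draws from $\mathcal D$. If $\mathcal D(B'_a)<\theta/4$, then by Hoeffding's inequality $B'_a$ contains at least $\theta w/2$ entries of window $a$ with probability at most $e^{-\theta^2w/32}$.

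The union bound over descriptions and windows is
$$R\big(2^{k+1}n^t(m+1)^{tn}\big)^Re^{-\theta^2w/32},$$
which is at most $\varepsilon$ for a suitable $w=k\cdot\mathrm{poly}(n/\varepsilon)$. Outside this event, every window that is not replaceable has $\mathcal D(B'_a)\ge\theta/4$. By disjointness there are at most $4/\theta$ such windows. ∎

## 10 A lower bound for black-box reductions: Proof of Theorem 6

Let $U=[m^4]$. A *veto* is a pair $(t,E)$ with $t\in[m]$, $E\subseteq U$, and $|E|\le m$. Let $\pi$ be a uniformly random injection of $U$ and the vetoes into $X$. For large $C$, such injections exist and $|X|-m\ge n|U|2^n$.

Let $\mathcal D_\pi$ be uniform on $\pi(U)$. Define $s=\lceil(1-\tau)n/2\rceil$. Set $A_\pi(S)=1$ exactly when there are at least $s$ distinct $u\in U$ such that $\pi(u)$ appears in $S$ and no veto $\pi(t,E)$ in $S$ has $u\in E$.

Under oblivious contamination of $\mathcal D_\pi$, at least $s$ points are genuine with probability $1-o(1)$. By (1), the probability that some genuine point equals another point or is vetoed by one is at most $n^2m/|U|=o(1)$. So $A_\pi$ outputs $1$ with probability $1-o(1)$.

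Consider the adversary that, at each time $t$ independently with probability $\eta/2$, replaces the point by $\pi(t,E_t)$. Here $E_t$ is the set of $u\in U$ for which $\pi(u)$ has already been delivered. This adversary is online, and it respects the adaptive budget with probability $1-o(1)$.

On the resulting input, $B^{A_\pi}$ must output $1$ with probability at least $3/4-o(1)$. With the all-zero oracle, $B^0$ must output $1$ with probability at most $1/4+o(1)$. Therefore, with probability at least $1/2-o(1)$, the run of $B^0$ makes a call on which $A_\pi$ equals $1$.

We may draw the clean points without replacement, as this changes probabilities by at most $m^2/|U|=o(1)$. The input is then a uniform tuple of distinct points of $X$, independent of the set of corrupted times. A call on which $A_\pi$ equals $1$ falls into one of two cases.

1. It contains a point of $\pi(U)$ that is not in the input. For each call of $B^0$, this has probability at most $n|U|/(|X|-m)\le2^{-n}$.
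2. It contains $s$ uncorrupted input points that it does not veto. These arrived after every corrupted input point in the call, so the latest $s$ distinct input points in the call are all uncorrupted. For each call of $B^0$, this has probability at most $(1-\eta/2)^s$.

The number of calls is thus at least $(1/2-o(1))/(2^{-n}+(1-\eta/2)^s)=2^{\Omega(n)}$. ∎

## A The factor of two is necessary against online adversaries

We prove part 2 of Theorem 5. Fix $\tau<2\eta\le1/2$ and $\varepsilon>0$. For every $m$, we build two hypotheses that a constant number of samples distinguishes under oblivious contamination, but that an online adversary makes identical on $m$ samples.

The hypotheses correspond to two sides of a game. A fresh clean move almost always beats any fixed legal move of the other side, while the adversary can beat any $m$ moves it has seen. In the corrupted sample, the newer move always wins, as in Freiling's dart argument [Fre86]. Legality is checked by a masked form of the Welch–Berlekamp identity [WB86].

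### A.1 The construction

Let $n$ be a large constant and $\delta=\varepsilon/(2n^2)$. Let $\ell=\lceil2m/\delta\rceil$. Take a finite field $\mathbb F$ of characteristic two with a subset $U$ of size $\ell$, large enough that $V=\mathbb F\setminus U$ has at least $(\ell+3m)/\delta$ elements. Let $Z_U(x)=\prod_{u\in U}(x-u)$.

**Triples.** A *triple* $G=(\Lambda,P,H)$ consists of polynomials with $\Lambda$ monic of degree $2m$, $\deg P<\ell+m$, and $\deg H<3m$. Write $G^\circ$ for the middle polynomial. The triple is *valid* if $\Lambda P=Z_UH$.

- If $G$ is valid, then $P(u)\ne0$ for at most $2m\le\delta|U|$ points $u\in U$, since each is a root of $\Lambda$.
- If $G$ is invalid, then the identity holds at fewer than $\ell+3m\le\delta|V|$ points.

For $E\subseteq U$ with $|E|\le m$, a *random $E$-triple* is drawn as follows. Choose $\Lambda$ uniformly subject to vanishing on $E$. Independently, choose $P$ uniformly subject to $P|_U=\mathbf 1_E$. Set $H=\Lambda P/Z_U$.

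This triple is valid. On any $m$ points of $V$, the values of $\Lambda$ and $P$ are independent and uniform, and they determine the values of $H$. The law of these values therefore does not depend on $E$.

**Pads.** A *name* is a pair $(a,u)\in\{0,1\}\times U$, and $a$ is its *side*. A *pad* is like a triple, except that its first polynomial is any polynomial of degree less than $2m$. A family of pads $(R_{a,u})$, one for each name, is *$b$-consistent* if
$$R_{0,u}^\circ(v)+R_{1,v}^\circ(u)=b\qquad\text{for all }u,v\in U.\tag{4}$$

**Points.** A point consists of a *key* and at most one *move*. A key is an element $\xi\in V$ together with a value $\rho_{a,u}\in\mathbb F^3$ for each name. A move $(a,u,C)$ is a name together with a triple $C$.

The key *accepts* the move if $(\lambda,p,\chi)=C(\xi)-\rho_{a,u}$ satisfies $\lambda p=Z_U(\xi)\chi$. Between moves $(0,u,C)$ and $(1,v,C')$, the one on side $a$ *wins* if $C^\circ(v)+C'^\circ(u)=a$.

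**Hypotheses.** A distribution in $\mathcal H_b$ is specified by $b$-consistent pads and a $\emptyset$-triple $G_{b,u}$ for each $u\in U$. Its key has a uniform $\xi\in V$ and values $\rho_{a,u}=R_{a,u}(\xi)$. Independently, with probability $2\eta$, the point carries the move $(b,u,G_{b,u}+R_{b,u})$ for a uniform $u\in U$.

### A.2 The oblivious tester

Call a move in the sample *endorsed* if more than $n/2$ of the sample's keys accept it. Output side $a$ if some endorsed move of side $a$ wins against every endorsed move of the other side. At most one side qualifies. If neither does, output anything.

Let $\mathcal D\in\mathcal H_b$. By (1), for large $n$ independent of $m$, the following holds with probability at least $1-\varepsilon/2$: more than $n/2$ points are genuine, and some genuine point carries a move. That move is endorsed.

Condition on a sample point that carries an opposing move $(1-b,v,C')$. This point is not genuine. Let $G'=C'-R_{1-b,v}$, and consider any other sample point.

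- If $G'$ is invalid, then the other point is genuine and has a key accepting this move with probability at most $\delta$.
- If $G'$ is valid, then by (4) a genuine move named $(b,u)$ wins unless $G'^\circ(u)\ne0$. So the other point is genuine and carries a move that fails to win with probability at most $\delta$.

By a union bound over pairs, none of these events occurs except with probability $n^2\delta=\varepsilon/2$. Then every endorsed opposing move has a valid $G'$, and the genuine move wins against it. The tester is correct with probability at least $1-\varepsilon$.

### A.3 The online adversary

Choose $\mathcal D\in\mathcal H_b$ with uniform $b$-consistent pads and independent random $\emptyset$-triples.

The adversary leaves keys alone. With probability $1/2$, it replaces a move by one named $(1-b,v)$, for a uniform $v\in U$. If that name has appeared before, it repeats the earlier move. Otherwise, let $E$ be the set of $u$ such that $(b,u)$ has appeared in the delivered sample. The adversary draws a random $E$-triple $G_{1-b,v}$ and uses the triple $G_{1-b,v}+R_{1-b,v}$. Each point is changed with conditional probability $\eta$, so this is an online adversary of rate $\eta$.

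We show that the law of the delivered sample does not depend on $b$. The sequence of values $\xi$ and of names (or absent moves) has the same law for both $b$, so condition on it. Let $\Xi$ be the set of values $\xi$, and let $\mathcal N$ be the set of names that appear. The sets $E$ are now fixed, so the triples $G_{a,u}$ are independent of each other and of the pads. The sample is determined, by a rule not involving $b$, by:

- (i) the values of $G_{a,u}$ on $\Xi$, for $(a,u)\in\mathcal N$;
- (ii) the triples $C_{a,u}=G_{a,u}+R_{a,u}$, for $(a,u)\in\mathcal N$;
- (iii) the values of $R_{a,u}$ on $\Xi$, for $(a,u)\notin\mathcal N$.

The law of (i) does not depend on $b$. Now condition on all the $G_{a,u}$. For $(0,u),(1,v)\in\mathcal N$, equation (4) gives
$$C_{0,u}^\circ(v)+C_{1,v}^\circ(u)=b+G_{0,u}^\circ(v)+G_{1,v}^\circ(u).$$
The term from side $b$ is zero. The other term is $1$ if the adversary's name first appeared after the clean name, and is $0$ otherwise. For either value of $b$, therefore,
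$$C_{0,u}^\circ(v)+C_{1,v}^\circ(u)=\text{the side of the name whose first appearance is later}.\tag{5}$$

We claim that (ii) and (iii) are jointly uniform subject to (5). They are an affine function of the pads, which are uniform on an affine space, so it suffices to show that every value satisfying (5) is attained.

Given such a value, set $R_{a,u}=C_{a,u}-G_{a,u}$ for names in $\mathcal N$. This satisfies the equations (4) between names in $\mathcal N$. Each remaining equation contains a still unassigned value $R^\circ_{a,u}(v)$ that occurs in no other equation, so all of them can be satisfied. For names outside $\mathcal N$, interpolate the middle polynomial on $U\cup\Xi$ and the other two polynomials on $\Xi$. The degree bounds allow this because $|\Xi|\le m$. This proves the claim.

The sample thus has the same law under both hypotheses, and every $m$-sample algorithm errs with probability at least $1/2$ on some instance. Since $n$ does not depend on $m$, and $\varepsilon$ is arbitrary, $\mathrm{Loss}^{\rm on}_k(\tau,\eta)\ge1/2$. ∎
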